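\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{corr}[lemma]{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tO}{\tilde O}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\comp}{\mathfrak{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Complexity of Minimizing Convex Finite Sums\\ with One Anonymous Query per Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An average of $n$ smooth convex functions with condition number $\kappa$ can be minimized with $O((n+\sqrt{n\kappa})\log(1/\epsilon))$ gradient evaluations. The variance reduction behind this rate needs either the index of the sampled function or its gradients at two points. Arjevani, Daniely, Jegelka and Lin asked whether variance reduction is possible with neither, in which case the best known bound is $\tO(n^2\sqrt\kappa\log(1/\epsilon))$. We show that the optimal leading term survives: $\tO((n^{c}+\sqrt{n\kappa})\log(1/\epsilon))$ anonymous one-point queries suffice, where $c$ is a large absolute constant. Once $\kappa$ exceeds a fixed power of $n$, this matches, up to logarithms, the lower bound for methods that choose the index. The same holds for the rate $\sqrt{nLR^2/\epsilon}$ in the convex case. Under interpolation the additive term drops to $n$. These bounds are proved by minimax duality. We also give an explicit method with complexity $\tO((n^2+n^{3/2}\sqrt\kappa)\log(1/\epsilon))$ for all $n$ and $\kappa$.
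\end{abstract}

\section{Introduction}

Training a model on $n$ examples typically means solving
\begin{equation}\label{eq:fs}
\min_{w\in\mathbb R^d}F(w):=\frac1n\sum_{i=1}^nf_i(w),
\end{equation}
where the $f_i$ are convex and $L$-smooth and $F$ is $\mu$-strongly convex. Write $\kappa=L/\mu$. If a method may choose which $f_i$ to differentiate, the oracle complexity of \eqref{eq:fs} is essentially $(n+\sqrt{n\kappa})\log(1/\epsilon)$ \cite{AZ17,WS16}. The methods attaining it cancel sampling noise by subtracting two gradients of \emph{the same} function.

Plain SGD works with a weaker oracle. It names one point, and receives first-order information on a random $f_i$ at that point, with $i$ concealed. We call this the \emph{one-point oracle}. Arjevani, Daniely, Jegelka and Lin \cite{ADJL20} showed that $\tO(n^2)$ such queries recover a full gradient, so that accelerated gradient descent (AGD) has complexity
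\begin{equation}\label{eq:old}
\tO\big(n^2\sqrt\kappa\,\log(1/\epsilon)\big).
\end{equation}
They improved this to $\tO((n^2+n\sqrt\kappa)\log(1/\epsilon))$ when each sampled function can be evaluated at two points, and suspected that $n\sqrt\kappa$ is optimal for anonymous oracles. For one-point queries they left open whether \eqref{eq:old} can be improved at all, and we know of no later improvement. The underlying question is the following. \emph{Does variance reduction require being told that two gradients come from the same function?}

We show that it does not. There is an absolute constant $c$ such that
\begin{equation}\label{eq:new}
\tO\big((n^c+\sqrt{n\kappa})\log(1/\epsilon)\big)\qquad\text{and}\qquad \tO\big(n^c+\sqrt{nLR^2/\epsilon}\big)
\end{equation}
one-point queries suffice for $\mu>0$ and $\mu=0$ respectively, where $R$ bounds the distance to a minimizer. Up to logarithms, losing both the indices and the paired evaluations therefore costs only an additive polynomial in $n$.

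The contributions of this paper are as follows.
\begin{itemize}
\item We prove \eqref{eq:new} with no assumption on the dimension, the gradient noise or higher derivatives (Theorem~\ref{thm:main}). The leading term is optimal. It improves \eqref{eq:old} by a factor of $n^{3/2}$, and the two-point bound of \cite{ADJL20} by a factor of $\sqrt n$, so the latter is not tight.
\item If the $f_i$ have a common minimizer, or nearly so, we obtain $n+\sqrt{n\kappa}$ up to logarithms for all $n$ and $\kappa$, from gradients alone (Theorem~\ref{thm:interp}).
\item We give an explicit method, also using gradients alone, with complexity $\tO((n^2+n^{3/2}\sqrt\kappa)\log(1/\epsilon))$ (Theorem~\ref{thm:explicit}).
\end{itemize}
The first two results bound the number of queries and do not give computationally efficient methods. Our proof yields $c=200$, while the known lower bound only forces $c\ge2$. The complexity for intermediate $\kappa$ thus remains open.

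Section~\ref{sec:setup} fixes the model and Section~\ref{sec:related} reviews earlier approaches. Section~\ref{sec:nn} gives the explicit method. Section~\ref{sec:bayes} introduces our main tool, and Section~\ref{sec:app} applies it to general finite sums.

\section{Setup}\label{sec:setup}

\textbf{Function classes\quad} Throughout, $n\ge2$, each $f_i$ is convex and $L$-smooth, and $F$ is $\mu$-strongly convex with minimizer $u$ and minimum $F^*$. The initial suboptimality is at most $\Delta_0\ge4\epsilon$. The parameters $n,d,L,\mu,\Delta_0$ are known. We write
\[
D_i(x,y)=f_i(x)-f_i(y)-\ip{\nabla f_i(y)}{x-y},\qquad D=\frac1n\sum_iD_i,
\]
and use the standard bounds $\|\nabla f_i(x)-\nabla f_i(y)\|^2\le2LD_i(x,y)\le L^2\|x-y\|^2$. Progress is often measured by
\[
G(x):=\ip{\nabla F(x)}{x-u}=F(x)-F^*+D(u,x),
\]
which lies between $F(x)-F^*$ and $2\kappa(F(x)-F^*)$.

\textbf{Oracle classes\quad} Given $x$, the one-point oracle returns $(f_i(x),\nabla f_i(x))$ for a fresh uniform $i\in[n]$, which is not revealed. This is the stochastic first-order oracle of \cite{ADJL20} with $B=1$. As there, answers are exact real numbers. The incremental oracle instead lets the method choose $i$.

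\begin{fact}[{\cite[Lemma 1]{ADJL20}}]\label{fact:exact}
With probability at least $1-\delta$, rounding the empirical frequencies of $\lceil2n^2\log(2n/\delta)\rceil$ answers at $x$ recovers the multiset $\{(f_i(x),\nabla f_i(x)):i\in[n]\}$.
\end{fact}
We call this an \emph{exact call}. By a union bound, we may treat all exact calls in a run as correct and charge $\tO(n^2)$ queries for each.

\textbf{Minimax oracle complexity\quad} Let $\comp(\epsilon,\delta)$ be the least number of one-point queries with which a randomized method finds an $\epsilon$-optimal point with probability at least $1-\delta$ on every instance. Computation between queries is free. The notation $\tO$ hides powers of $\log(n\kappa/\delta)$ and $\log\log(\Delta_0/\epsilon)$, and no dependence on $d$.

\textbf{Lower oracle complexity bounds\quad} The incremental oracle can simulate the one-point oracle, so both parts of the following apply here.
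\begin{fact}\label{fact:lb}
Consider methods with expected error at most $\epsilon$.
\begin{itemize}
\item With an incremental oracle, $\Omega(\sqrt{n\kappa})$ queries are needed if $\kappa>161n$ and $\Delta_0/\epsilon>60\sqrt{\kappa/n}$. For $\mu=0$ and $\epsilon<LR^2/128$, $\Omega(\sqrt{nLR^2/\epsilon})$ are needed \cite[Theorems 7 and 8]{WS16}.
\item With concealed indices, $\Omega(n^2)$ queries are needed for accuracy $O(1/n^2)$ \cite{Arj17}.
\end{itemize}
\end{fact}

\section{Approaches for Minimizing Finite Sums}\label{sec:related}

SGD needs only one-point queries, but in general converges at a polynomial rate. SAGA \cite{DBL14} stores one gradient per function and needs the index to look it up. SVRG \cite{JZ13}, Katyusha \cite{AZ17} and Q-SVRG \cite{ADJL20} form $\nabla f_i(x)-\nabla f_i(y)$, which needs the index or a paired evaluation.

One could try to guess the index by matching a gradient at $x$ to the nearest gradient at a reference point $y$. This is badly biased. Suppose the $n$ gradients at $y$ are equally spaced on a line, and at $x$ each has advanced by one spacing. Almost every sample then suggests that nothing moved, although the mean moved by a full spacing.

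We get around this in two ways. Section~\ref{sec:nn} matches gradients only at extremely close points, and integrates the resulting directional derivatives along a segment. Such integration is familiar from estimators based on Hessian-vector products \cite{ACD20}. Section~\ref{sec:bayes} does no matching. It passes to a Bayesian problem by minimax duality, as has been done for regret bounds \cite{AABR09,BDKP15}. There we query running averages, as in \cite{Cut19}, and pay for variance with a Bregman divergence, as in \cite{AZ17}. The new difficulty is to bound the noise that a known index would have cancelled.

\section{A Nearest-Neighbor Estimator}\label{sec:nn}

Fix a reference point $y$ and let $E(x)=\ip{\nabla F(x)-\nabla F(y)}{x-y}\ge\mu\|x-y\|^2$.

\begin{lemma}\label{lem:probe}
For any $x$, $O(n\log(2\kappa))$ queries produce a vector $\hat h$ with
\[
\|\EE\hat h-(\nabla F(x)-\nabla F(y))\|\le\tfrac{\mu}{15}\|x-y\|,\qquad\EE\|\hat h\|^2\le2LE(x).
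\]
\end{lemma}
\begin{proof}
Let $b=\lceil90\kappa\rceil$ and $\beta=L\|x-y\|$. Draw $t\in[0,1]$ and $k\in[n^2b]$ uniformly, and put $M=b^k$ and $y'=y+t(x-y)$. Query $y'$ a total of $\lceil n\log b\rceil$ times. Query $y'+(x-y)/M$ once, obtaining a gradient $g$ of some $f_i$. Let $a$ be the gradient observed at $y'$ that is nearest to $g$. Return $\hat h=M(g-a)$ if its norm is at most $\beta$, and $0$ otherwise.

Compare this with $h=M(g-\nabla f_i(y'))$, which satisfies $\|h\|\le\beta$ and $\|h\|^2\le L\ip h{x-y}$. Given $M$, the mean of $h$ is
\[
M\int_0^{1/M}\big[\nabla F(x+t(x-y))-\nabla F(y+t(x-y))\big]\,dt,
\]
which is within $\beta/b$ of $\nabla F(x)-\nabla F(y)$.

Except with probability $1/b$, the index $i$ was sampled at $y'$. In that case $\|\hat h\|\le\|h\|$, and $\hat h-h=M(\nabla f_i(y')-a)$ has norm at most $2\beta$. Given $t$, each pair of gradients at $y'$ has distance in $(\beta/(bM),2\beta/M]$ for at most two values of $k$. So except with probability $1/b$ no pair does, and then $\|\hat h-h\|\le\beta/b$. It follows that the bias is at most $6\beta/b$ and that $\EE\|\hat h\|^2\le LE(x)+2\beta^2/b$.
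\end{proof}

Suboptimality does not control $E(x)$, so the usual SVRG analysis does not apply. Halving the reference gradient repairs it.

\begin{lemma}\label{lem:epoch}
Let $x_0=y$ and $x_{t+1}=x_t-\frac1{5L}(\hat h_t+\frac12\nabla F(y))$, where $\hat h_t$ is the estimator at $x_t$. If $t$ is uniform in $\{0,\dots,\lceil20\kappa\rceil-1\}$, then $\EE G(x_t)\le\frac34G(y)$.
\end{lemma}
\begin{proof}
Let $o=(y+u)/2$. Expanding the inner product gives
\[
2\ip{\nabla F(x)-\tfrac12\nabla F(y)}{x-o}=E(x)+G(x)-\tfrac12G(y).
\]
The bias changes the left side by at most $\frac\mu{15}\|x-y\|(\|x-y\|+\|x-u\|)\le\frac1{10}(E(x)+G(x))$. Since $\|\nabla F(y)\|^2\le LG(y)$, the search direction has second moment at most $4LE(x)+\frac L2G(y)$. Hence
\[
\EE\|x_{t+1}-o\|^2\le\EE\|x_t-o\|^2-\tfrac1{5L}\big(0.9\,\EE G(x_t)-0.6\,G(y)\big).
\]
Sum over $t$ and use $\|y-o\|^2\le G(y)/(4\mu)$.
\end{proof}

\begin{thm}\label{thm:explicit}
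$\comp(\epsilon,\delta)=\tO\big((n^2+n^{3/2}\sqrt\kappa)\log(\Delta_0/\epsilon)\big)$.
\end{thm}
\begin{proof}
For $\lambda>2\mu$, the accelerated proximal point method of \cite[Section 3]{FGKS15} (see also \cite{LMH15}) reaches expected error $\epsilon\delta$ with $O(\sqrt{\lambda/\mu}\log(\Delta_0/\epsilon\delta))$ calls to a subroutine. Started at $s$, the subroutine must reduce the expected error of $F+\frac\lambda2\|\cdot-s\|^2$ by the factor $4(1+2\lambda/\mu)^{3/2}$. Take $\lambda=3\mu+L/n$. The subproblems have condition number at most $n+1$, so $\tO(1)$ epochs of Lemma~\ref{lem:epoch} suffice. Each costs one exact call and $\tO(n^2)$ further queries. Markov's inequality finishes the proof.
\end{proof}

\section{Following the Posterior Mean}\label{sec:bayes}

The estimator above spends about $n$ queries per sample. To reach $\sqrt{n\kappa}$, single answers must be useful. We first describe a game in which they are.

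Fix $R,\Delta>0$, an integer $T\ge2$, and $\alpha\le1/4$ with $1/\alpha$ a positive integer. For a large absolute constant $C_1$, set
\[
\rho=1-\tfrac1T,\quad J=T/\alpha,\quad\Lambda=\lceil\log(nT^3)\rceil,\quad K=2\lceil(\Lambda/\alpha)^{C_1}\rceil,\quad m=nK^7.
\]
Let $\cN$ be a finite subset of the ball $\{\|x\|\le R\}$. Let $\bar g$ denote the rounding of $g$ to a fixed lattice, with $\|\bar g-g\|\le\alpha\Delta/R$. All answers in the game are rounded in this way.

\textbf{The game\quad} Start at $w_0=0$. For blocks $j=0,\dots,J-1$:
\begin{enumerate}
\item A referee sends one of finitely many messages, determined by the instance and $w_0,\dots,w_j$. The message declares the block \emph{fast} or \emph{slow}.
\item In a fast block the player receives a batch of $m$ anonymous gradients at $w_j$. In a slow block it receives $\nabla F(w_j)$.
\item For $t=1,\dots,m$, the player picks $Z_t\in\cN$ and queries $x_t=\rho w_j+Z_t/T$. It receives one anonymous gradient in a fast block, and $\nabla F(x_t)$ in a slow block.
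\item A uniform $t_j\in[m]$ is drawn and revealed, and $w_{j+1}=x_{t_j}$.
\end{enumerate}
The output $\hat w$ is uniform among $w_1,\dots,w_J$. In the game, each batch in step 2 is conditioned to contain every index $(1\pm K^{-3})m/n$ times. By Chernoff's bound, using ordinary batches instead changes the probability of any event by at most $2nJe^{-K/3}\le\alpha$.

\begin{lemma}\label{lem:minimax}
Fix a set of instances and a failure event. Suppose that for every finitely supported prior on this set, some deterministic strategy fails with probability at most $\delta$. Then one randomized strategy fails with probability at most $\delta$ on every instance in the set.
\end{lemma}
\begin{proof}
There are countably many transcripts, so deterministic strategies form a countable power of $\cN$, a compact metric space. The probability measures on it are weakly compact. Each instance can produce only finitely many transcripts, so the measures that fail on it with probability at most $\delta$ form a closed set. Any finitely many of these sets intersect, by the minimax theorem for matrix games. Hence all of them do.
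\end{proof}

Fix a subset $P$ of the ball and a point $p^\circ\in P$. Call an instance \emph{admissible} with parameter $S$ if $\|u\|\le R$ and
\begin{gather}
F-F^*\le\Delta\ \text{ on }\ \{0\}\cup\{2p-p':p,p'\in P\},\label{eq:A1}\\
\frac1n\sum_i|f_i(u)-f_i(p^\circ)|\le S,\qquad G(0)+D(p^\circ,0)\le S.\label{eq:A2}
\end{gather}
Given a prior, a deterministic strategy \emph{follows the posterior mean} if each move has the form
\[
Z=(1-\alpha)z+\alpha p,\qquad z=\EE[u\mid\text{transcript so far}],\quad p\in P.
\]
The point $p$ may depend on the transcript in any way.

\begin{prop}\label{prop:core}
Consider a finitely supported prior on admissible instances and a strategy that follows the posterior mean. Let $\nu$ be the expected number of maximal intervals of fast blocks. If
\begin{equation}\label{eq:T}
LR^2\le nT^2\Delta\qquad\text{and}\qquad(1+\nu)S\le T^{1/3}\Delta,
\end{equation}
then, for an absolute constant $C$,
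\[
\EE G(\hat w)\le C\alpha\Delta\qquad\text{and}\qquad\EE[F(w_\sigma)-F^*]\le C\Delta.
\]
Here $\sigma\le J$ is any stopping time, meaning that the player knows after step 2 of block $j$ whether $\sigma>j$.
\end{prop}

The proof is in Section~\ref{sec:supp}. The noise that an index would have cancelled does harm only when it moves the posterior mean along the individual gradients. Such movements appear as second differences of the $n$ sequences $f_i(w_j)$. Because the posterior mean is a martingale, large second differences at short lags force larger ones at long lags, and at the longest lag they are bounded in terms of $S$. The player never has to identify these $n$ sequences.

When the individual losses are small at the optimum, this already gives the rate of the best incremental methods.

\begin{thm}\label{thm:interp}
Suppose $F^*-\frac1n\sum_i\inf f_i\le\Delta_*$ for a known $\Delta_*\ge0$. Then an $\epsilon$-optimal point can be found with probability $9/10$ from
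\[
\big(n(1+\Delta_*/\epsilon)^3+\sqrt{n\kappa}\big)\cdot\operatorname{polylog}\big(n\kappa(\Delta_0+\Delta_*)/\epsilon\big)
\]
anonymous one-point gradients.
\end{thm}
\begin{proof}
Take the current point as the origin and suppose $G(0)\le\Delta/2$. Let $R=\sqrt{\Delta/\mu}$, let $P$ be the ball of radius $\theta$ about $p^\circ=0$, and let $\cN$ be an $\alpha\theta$-net of the ball of radius $R$. On that ball $F$ is $2LR$-Lipschitz. So for small $\theta$ all such instances are admissible with $S=2\Delta_*+\Delta$. Rounding $(1-\alpha)z$ to $\cN$ follows the posterior mean.

Make all blocks fast, so that $\nu=1$, and take $T=\lceil\sqrt{\kappa/n}+(2S/\Delta)^3\rceil$. By Proposition~\ref{prop:core} and Lemma~\ref{lem:minimax}, $2mJ$ queries give $G(\hat w)\le\Delta/4$ with probability $1-O(\alpha)$. Start from $\Delta=4\kappa\Delta_0$ and halve $\Delta$ until it is at most $2\epsilon$, with $1/\alpha$ a large multiple of the number of phases.
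\end{proof}

\section{Application to General Finite Sums}\label{sec:app}

In general $S$ is unbounded, because the $f_i$ may have large linear parts that cancel in $F$. We group the functions by their linear parts and read the group of a sample from its function value. This fails when values from different groups are close. Those blocks will be slow, and the freedom in choosing $p$ will make them rare.

We describe one phase, which reduces the suboptimality from $\Delta/4$ to $\Delta/8$. Let $\alpha$ be a small absolute constant, and let $q=C_0n$ with $C_0$ a large constant depending only on $\alpha$. By increasing $L$, assume $\kappa\ge q^{399}$. Put
\[
R=\sqrt{2\Delta/\mu},\qquad T=\lceil\sqrt{2\kappa/n}\rceil\ge q^{199}.
\]
Then $LR^2=2\kappa\Delta\le nT^2\Delta$, as \eqref{eq:T} requires.

\textbf{A separating direction\quad} We first find a nearly optimal point that separates any two linear parts about as well as $u$ does, up to a power of $n$.

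\begin{lemma}\label{lem:v}
With $\tO(\sqrt\kappa/n^2)$ exact calls we can find a new origin and a vector $v$ such that $\|u\|\le R$, $\|v\|\le R/2$, $\|\nabla F(0)\|\le2q^2\Delta/R$, and $F-F^*\le\Delta/2$ on the segment $[0,v]$. Moreover, with $a_i=\nabla f_i(0)$,
\begin{equation}\label{eq:dom}
|\ip{a_i-a_k}u|\le q^8|\ip{a_i-a_k}v|\qquad\text{for all }i,k.
\end{equation}
\end{lemma}
\begin{proof}
Let $x_0$ be the current point. The minimizer of $F+\frac12q^4\mu\|\cdot-x_0\|^2$ has suboptimality at most $\Delta/4$, and there $\|\nabla F\|\le q^2\Delta/R$. AGD comes within distance $R/\kappa^2$ of it in $\tO(\sqrt\kappa/q^2)$ exact calls. Take the result as the origin. Then $F(0)-F^*\le\Delta/3$, and the bounds on $u$ and $\nabla F(0)$ hold. One exact call gives the list of pairs $(f_i(0),a_i)$, and we label the functions accordingly.

Put $r=R/q^4$. For each unordered pair with $a_i\neq a_k$, let $e$ be a unit vector along $a_i-a_k$. For each $t\in\{\pm2^{-l}r:0\le l\le\log_2\kappa\}$, minimize $F$ to accuracy $\Delta/12$ over
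\[
\{x:\|x\|\le r,\ \ip ex=t\}.
\]
Projected AGD does this in $O(\sqrt\kappa/q^4)$ exact calls \cite{Nes04}. Accept the result if its value is at most $F(0)+\Delta/6$, and let $v_e$ be an accepted point with the largest $|t|$.

The smallest $|t|$ is accepted, since smoothness gives $F(te)\le F(0)+\Delta/12$. Every $t$ between $0$ and $\ip eu/q^4$ is also accepted, since its constraint set contains a point of $[0,u]$. Hence $|\ip e{v_e}|\ge|\ip eu|/(2q^4)$.

Let $v=n^{-2}\sum_e\theta_ev_e$ with independent uniform $\theta_e\in[0,1]$. Given the other coefficients, $\ip ev$ is uniform on an interval of length $|\ip e{v_e}|/n^2$. So $|\ip ev|<|\ip e{v_e}|/(2n^4)$ has probability at most $n^{-2}$. There are fewer than $n^2/2$ pairs, so we can redraw, without queries, until this happens for none. This gives \eqref{eq:dom}. The other claims on $v$ follow by convexity.
\end{proof}

From now on the set of instances consists of all those that have the recorded tangents $\ell_i(x)=f_i(0)+\ip{a_i}x$ and satisfy the conclusions of Lemma~\ref{lem:v}. On the ball of radius $R$ they satisfy
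\begin{equation}\label{eq:D0}
D(x,0)\le F(x)-F(0)+2q^2\Delta.
\end{equation}

\textbf{Groups\quad} Join $i$ and $k$ if $|\ip{a_i-a_k}v|\le q^{32}\Delta$, and call the connected components \emph{groups}. Let $b_i$ be the mean of $a_k$ over the group of $i$. We play the game with the functions
\[
\tilde f_i(x)=f_i(x)-\ip{b_i-\nabla F(0)}x,
\]
which have the same average $F$ and the same divergences $D_i$.

Let $P$ be the $\theta$-neighborhood of $[v/3,2v/3]$ and let $p^\circ=v/2$. The points $2p-p'$ lie within $3\theta$ of $[0,v]$, so \eqref{eq:A1} holds for all the instances once $\theta$ is small. Next,
\[
\tilde f_i(x)-\tilde f_i(0)=D_i(x,0)+\ip{a_i-b_i+\nabla F(0)}x,
\]
and \eqref{eq:dom} gives $|\ip{a_i-b_i}x|\le nq^{40}\Delta$ for $x\in\{u,p^\circ\}$. With \eqref{eq:D0}, this proves \eqref{eq:A2} for the $\tilde f_i$ with $S=q^{41}\Delta$.

For $i,k$ in different groups, define the affine function
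\[
\psi_{ik}(x)=\frac{\ell_i(x)-\ell_k(x)}{\ip{a_i-a_k}v}.
\]
Each of these at most $n^2$ functions $\psi$ satisfies $\psi(x+\xi v)=\psi(x)+\xi$. Let $\cN$ be an $\alpha\theta$-net of the convex set
\[
\{x:\|x\|\le R,\ |\psi(x)-\psi(0)|\le q^8\text{ for all }\psi\}.
\]
This set contains $u$, the segment $[0,v]$, and hence all posterior means and query points.

\textbf{The referee\quad} Whenever $n$ divides $j$, the referee makes an exact call at $w_j$, and announces an \emph{alarm} if $F(w_j)>F(0)+q\Delta$. Let $\gamma=q^{-28}$. Call block $j$ \emph{ambiguous} if $|\psi(w_j)|\le2\gamma$ for some $\psi$. A block is fast if it is not ambiguous and there has been no alarm so far.

\begin{lemma}\label{lem:decode}
For any strategy and any query $x$ of a fast block, the value $f_i(x)$ determines the group of $i$. Thus one query to the one-point oracle yields $\nabla\tilde f_i(x)$.
\end{lemma}
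\begin{proof}
Let $w$ be the last point checked by the referee, so that $\|x-w\|\le2nR/T$. The function $D(\cdot,0)$ is nonnegative and $L$-smooth. By \eqref{eq:D0},
\[
D(x,0)\le2D(w,0)+L\|x-w\|^2\le(2q+4q^2+4n^3)\Delta\le q^3\Delta.
\]
Hence $f_i(x)\in[\ell_i(x),\ell_i(x)+q^4\Delta]$ for every $i$. Also $|\psi(x)-\psi(w_j)|\le2q^8/T\le\gamma$. For $i,k$ in different groups this gives $|\ell_i(x)-\ell_k(x)|>\gamma q^{32}\Delta=q^4\Delta$, so their intervals are disjoint.
\end{proof}

\textbf{Avoiding ambiguous blocks\quad} The player keeps each $\psi(Z)$ away from zero, so that $\psi(w_j)$ passes through zero quickly.

\begin{lemma}\label{lem:dither}
For every finitely supported prior, some strategy following the posterior mean has at most $T/q^2$ ambiguous blocks in expectation, and has $1+\nu\le q^{24}$.
\end{lemma}
\begin{proof}
Let $\lambda=q^{-2}$. Divide the player's moves into periods. At the start of a period, with posterior mean $z^0$, choose $\xi\in[1/3,2/3]$ such that
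\[
|\psi((1-\alpha)z^0+\alpha\xi v)|\ge3\lambda\qquad\text{for all }\psi.
\]
This is possible because the excluded values have measure at most $6n^2\lambda/\alpha<1/3$. Play the point $Z\in\cN$ nearest to $(1-\alpha)z+\alpha\xi v$. Start a new period, before moving, as soon as $|\psi(z)-\psi(z^0)|>\lambda$ for some $\psi$. For small $\theta$, rounding changes each $\psi$ by at most $\lambda$. So within a period each $\psi(Z)$ has constant sign and $|\psi(Z)|\ge\lambda$.

Each $\psi(z)-\psi(0)$ is a martingale bounded by $q^8$. By orthogonality of its increments between stopping times, the expected number of periods is at most $1+n^2q^{16}/\lambda^2\le q^{22}$.

Assign block $j$ to the period of its $t_j$-th move. Fix a period and a function $\psi$, say with $\psi(Z)\ge\lambda$. For the blocks of this period, $\psi(w_{j+1})=\rho\psi(w_j)+\psi(Z)/T$. Thus $\psi(w_j)$ increases by at least $\lambda/(2T)$ per block while it is at most $2\gamma$, and stays above $2\gamma$ afterwards. The blocks with $|\psi(w_j)|\le2\gamma$ therefore form one interval, of length at most $8\gamma T/\lambda+1\le9Tq^{-26}$. There are at most $n^2q^{22}$ such intervals in expectation. An alarm creates no new interval of fast blocks, so both claims follow.
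\end{proof}

We can now state the main result.

\begin{thm}\label{thm:main}
For an absolute constant $c$ (one may take $c=200$),
\[
\comp(\epsilon,\delta)=\tO\big((n^c+\sqrt{n\kappa})\log(\Delta_0/\epsilon)\big).
\]
\end{thm}
\begin{proof}
Say that the game fails if there is an alarm, if more than $T/n^2$ blocks are ambiguous, or if $F(\hat w)-F^*>\Delta/8$. The strategy of Lemma~\ref{lem:dither} has $(1+\nu)S\le q^{65}\Delta\le T^{1/3}\Delta$, so Proposition~\ref{prop:core} applies. Let $\sigma$ be the time of the first alarm, or $J$ if there is none. By Markov's inequality, the failure probability is at most $C/q+n^2/q^2+8C\alpha\le1/4$. Lemma~\ref{lem:minimax} gives one randomized strategy with this guarantee on every instance.

Run this strategy, and stop at an alarm or when there are too many ambiguous blocks. By Lemma~\ref{lem:decode}, the fast blocks cost at most $2mJ=\tO(nT)$ queries. The slow blocks and the referee use at most $(m+1)T/n^2+\lceil J/n\rceil=\tO(T/n)$ exact calls, which also cost $\tO(nT)$ queries. Including Lemma~\ref{lem:v}, the phase costs $\tO(\sqrt{n\kappa})$ and succeeds with probability at least $3/4-\alpha\ge1/2$.

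Repeat it $\tO(1)$ times and keep the best output, as determined by exact calls. Then $O(\log(\Delta_0/\epsilon))$ phases suffice. Raising $\kappa$ to $q^{399}$ adds $\tO(n^{200})$ queries per phase.
\end{proof}

\begin{corr}
For expected error $\epsilon$, the one-point and incremental oracles have the same dimension-free complexity up to logarithmic factors in the following cases. It is $\sqrt{n\kappa}$ when $\Delta_0/\epsilon\ge\kappa\ge n^{400}$. It is $\sqrt{nLR^2/\epsilon}$ when $\mu=0$, a minimizer lies within distance $R$ of the initial point, and $LR^2/\epsilon\ge n^{400}$.
\end{corr}
\begin{proof}
The lower bounds are Fact~\ref{fact:lb}. For $\mu>0$, return the initial point whenever the output is farther than $2\sqrt{2\Delta_0/\mu}$ from it. This keeps all $\epsilon$-optimal outputs and caps the error at $9\kappa\Delta_0$. So Theorem~\ref{thm:main} with $\delta=\epsilon/(9\kappa\Delta_0)$ gives expected error at most $2\epsilon$. For $\mu=0$, take the initial point as the origin and add $\epsilon\|x\|^2/(2R^2)$ to each $f_i$. The condition number becomes $1+LR^2/\epsilon$, which also gives the second bound in \eqref{eq:new}.
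\end{proof}

\section{Discussion and Future Work}

For sufficiently ill-conditioned problems, the oracle used by plain SGD is as powerful as the incremental oracle, up to logarithms. Three questions remain.

The first is the additive term. For $n\ll\kappa\ll n^{400}$, our upper bounds exceed the lower bound $n^2+\sqrt{n\kappa}$, by a factor of at most $\tO(n)$ per halving of the error. We have not optimized the exponent $200$, but tuning the present argument will not bring it down to $2$.

The second is computation. Lemma~\ref{lem:minimax} gives no efficient strategy, and the method of Section~\ref{sec:nn} uses very small displacements. A practical method with rate $\sqrt{n\kappa}$ would be of interest even under interpolation.

The third is whether function values are needed. Theorems~\ref{thm:explicit} and~\ref{thm:interp} do without them, but Lemma~\ref{lem:decode} relies on them.

\section{Supplementary Material: Proof of Proposition~\ref{prop:core}}\label{sec:supp}

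\subsection{Isolating the cost of anonymity}

Normalize $F^*=0$. For the analysis, extend the run by $J$ slow blocks with the moves $(1-\alpha)z+\alpha p^\circ$. Blocks with negative index count as slow, and $w_{-1}=w_0$. Let $\chi_j$ indicate that block $j$ is fast, and let $\cF_j$ be the transcript through step 2 of block $j$.

Let $y_j$ and $p_j$ be the values of $z$ and $p$ at move $t_j$ of block $j$, so that
\begin{equation}\label{eq:w}
w_{j+1}=\rho w_j+\tfrac1T\big((1-\alpha)y_j+\alpha p_j\big).
\end{equation}
Let $\cG_j$ be generated by $t_j$ and the transcript before that move. Since $t_j$ is drawn independently, $y_j=\EE[u\mid\cG_j]$. Also $\cF_j\subseteq\cG_j\subseteq\cF_{j+1}$.

Write $a_{ij}=\nabla f_i(w_j)$, and let $\ell_{ij}$ be the tangent of $f_i$ at $w_j$. Within a block, let $\EE_t$ condition on the transcript before the $t$-th answer of step 3, with $\EE_{m+1}$ including all $m$ answers. Put $z_t=\EE_tu$, and let $i_t$ be the index behind the $t$-th answer. Define $\zeta_j=0$ for slow blocks. For fast blocks define
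\[
\zeta_j=\frac1m\sum_{t=1}^m(\EE_{t+1}-\EE_t)\,\bar a_{i_tj},\qquad\text{and let}\qquad X=\frac1J\sum_{j<J}\EE\,\big|\EE[\ip{\zeta_j}u\mid\cF_j]\big|.
\]
Rounding a gradient changes its inner product with a vector of norm at most $2R$ by at most $2\alpha\Delta$. We use this freely.

\begin{lemma}\label{lem:energy}
Let $H_j=(T-1)D(w_j,w_{j+1})+(1-\alpha)G(w_{j+1})+\alpha D(p_j,w_{j+1})$. For every stopping time $\sigma\le2J$,
\[
(T-1)\,\EE F(w_\sigma)+\frac12\,\EE\sum_{0\le j<\sigma}H_j\le J\big(O(\alpha\Delta)+X\big).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:w}, $(T-1)(w_{j+1}-w_j)=(1-\alpha)y_j+\alpha p_j-w_{j+1}$. Take the inner product with $\nabla F(w_{j+1})$ and use $F(p_j)-F(w_{j+1})\le\Delta$ to get
\begin{equation}\label{eq:step}
(T-1)\big(F(w_{j+1})-F(w_j)\big)+H_j\le\alpha\Delta+(1-\alpha)\ip{\nabla F(w_{j+1})}{y_j-u}.
\end{equation}
In a fast block, write $g=\nabla f_{i_t}(x_t)$ and $a=a_{i_tj}$. The vector $g$ is unbiased given the instance, and $\bar g$ is observed. Hence
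\begin{align*}
\EE_t\ip{\nabla F(x_t)}{z_t-u}&=\EE_t\ip{\bar g}{z_t-z_{t+1}}+O(\alpha\Delta)\\
&=\EE_t\ip{g-a}{z_t-z_{t+1}}+\EE_t\ip{\bar a}{z_t-z_{t+1}}+O(\alpha\Delta).
\end{align*}
The second term equals $-\EE_t\ip{(\EE_{t+1}-\EE_t)\bar a}u$. For the first, $\|g-a\|^2\le2LD_{i_t}(w_j,x_t)$ gives
\[
\ip{g-a}{z_t-z_{t+1}}\le\frac{T-1}2D_{i_t}(w_j,x_t)+\frac L{T-1}\|z_{t+1}-z_t\|^2.
\]
In a slow block the same holds with $F$ in place of $f_{i_t}$, and the second term vanishes because $\bar a$ is known.

Averaging over $t$, the mean given $\cF_j$ of the last term of \eqref{eq:step} is at most
\[
\EE\Big[\frac{T-1}2D(w_j,w_{j+1})+\frac L{(T-1)m}\sum_t\|z_{t+1}-z_t\|^2\Bigm|\cF_j\Big]+\big|\EE[\ip{\zeta_j}u\mid\cF_j]\big|+O(\alpha\Delta).
\]
Multiply by $1_{\{j<\sigma\}}$ and sum over $j$. The squared increments of the posterior mean have expected sum at most $R^2$, and $LR^2/((T-1)m)\le2T\Delta=2\alpha J\Delta$ by \eqref{eq:T}. Finally, $(T-1)F(0)\le\alpha J\Delta$.
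\end{proof}

Both claims of the proposition follow from this lemma once we show $X\le\alpha\Delta$. The rest of the section proves that bound.

\subsection{Comparing gradients with function values}

Put $\cE=\Delta+X$. The symbol $\lesssim$ hides a fixed power of $1/\alpha$ that does not depend on $C_1$. From now on $s$ is uniform in $\{0,\dots,J-1\}$, and expectations include $s$.

Let $\ell$ be the tangent of $F$ at a point $w$, and let $p,p'\in P$. By \eqref{eq:A1}, $\ell(2p'-p)\le\Delta$ and $F(p)\le\Delta$. Together with $-\ell(p')\le D(p',w)$, this gives $D(p,w)\le2\Delta+2D(p',w)$. So Lemma~\ref{lem:energy} implies
\begin{equation}\label{eq:avg}
\max_{j\le2J}\EE F(w_j)+\EE\Big[G(w_s)+TD(w_{s-1},w_s)+\sup_{p\in P}D(p,w_s)\Big]\lesssim\cE.
\end{equation}
The term $s=0$ is covered by \eqref{eq:A2}, since $S/J\le\Delta$.

\textbf{A norm\quad} If block $s$ is fast, let $N_{is}$ count the occurrences of index $i$ in its batch. Draw an auxiliary index $i$ with probability $N_{is}/m\in[\frac1{2n},\frac3{2n}]$. With $r=1+1/\Lambda$, define
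\[
\|Y_{is}\|_r=\big(\EE\,\chi_s|Y_{is}|^r\big)^{1/r}.
\]
We use three properties.
\begin{itemize}
\item[(a)] The vector $\bar a_{is}$ is a uniform draw from the observed batch, so it carries no information about $u$ beyond the transcript. Hence, on fast blocks, $\ip{\bar a_{is}}{y_{s+k}}$ is the conditional expectation of $\ip{\bar a_{is}}u$ given $(s,\cG_{s+k},\bar a_{is})$, for every $k\ge0$.
\item[(b)] The weights of two fast blocks agree up to a factor of $3$. Hence $\|\chi_{s-k}Y_{is}\|_r\le3\|Y_{i,s+k}\|_r$.
\item[(c)] If $|Y|\le M$ and $0<b\le M$, then $\|Y\|_r\le(M/b)^{1/\Lambda}(\EE\chi_s|Y|+b)$, because $|Y|^r\le M^{r-1}|Y|$. In the ball we have $TD_i\le2nT^3\Delta$. So for any divergence term below, the norm is at most a constant times its mean plus $\Delta$.
\end{itemize}

\begin{lemma}\label{lem:crude}
Let $B_s\in\cF_s$ be events, and let $y$ be a convex combination of $y_s,y_{s+1},\dots$ with fixed weights. Then
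\[
\|1_{B_s}\ip{a_{is}}{y-p^\circ}\|_r\lesssim\cE+S\,\EE[\chi_s1_{B_s}].
\]
In particular, the norm is always $\lesssim\cE T^{1/3}$. If $B_s=\{\chi_{s-h}=0\}$ with $1\le h\le T$, it is $\lesssim\cE h^{1/3}$.
\end{lemma}
\begin{proof}
By (a) and Jensen's inequality we may replace $y$ by $u$, at an additive cost of $O(\Delta)$. Now
\[
\ip{a_{is}}{u-p^\circ}=f_i(u)-f_i(p^\circ)-D_i(u,w_s)+D_i(p^\circ,w_s).
\]
Bound the divergences by (c) and \eqref{eq:avg}. Bound the rest by \eqref{eq:A2} and (c), with $M=nS$ and $b=S/T\le\Delta$. Finally, each interval of fast blocks contains at most $h$ blocks $s$ with $\chi_{s-h}=0$. So $\EE[\chi_s(1-\chi_{s-h})]\le\nu h/J$, and the two special cases follow from \eqref{eq:T}.
\end{proof}

\textbf{Velocities\quad} For any sequence $(Y_j)$ and lag $h\ge1$, define the weighted average
\[
Y_j^h=\sum_{l=0}^{h-1}\omega_l^hY_{j+l},\qquad\omega_l^h=\frac{\rho^{h-1-l}}{T(1-\rho^h)}.
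\]
For $h\le T$ we have $\omega_l^h\ge1/(eh)$ and $1-\rho^h\ge h/(2T)$. Let
\[
V_{ij}=\frac{T\big(f_i(w_{j+1})-\rho f_i(w_j)\big)-\alpha f_i(p_j)}{1-\alpha},\qquad U^h_{ij}=V^h_{i,j+h}-V^h_{ij}.
\]
The average $V_{ij}^h$ telescopes:
\[
(1-\alpha)V^h_{ij}=\frac{f_i(w_{j+h})-\rho^hf_i(w_j)}{1-\rho^h}-\alpha\sum_l\omega^h_lf_i(p_{j+l}).
\]
By \eqref{eq:w}, replacing $f_i$ by the affine function $\ell_{is}$ turns $V^h_{ij}$ into $\ell_{is}(y^h_j)$. So for $h\le T$,
\begin{equation}\label{eq:point}
|V^h_{ij}-\ell_{is}(y^h_j)|\lesssim\frac Th\big(D_i(w_{j+h},w_s)+D_i(w_j,w_s)\big)+\sum_l\omega_l^hD_i(p_{j+l},w_s).
\end{equation}
The quantity $V^h_{ij}$ does not depend on $s$. This lets us compare gradients from different blocks even though the player cannot match them.

Define the finite quantities
\[
A=\cE+\max_{1\le h\le2T}h^{-1/3}\,\frac Th\,\EE D(w_{s+h},w_s),\qquad Q=\max_{1\le h\le T}h^{-1/3}\|U^h_{is}\|_r.
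\]
By \eqref{eq:point}, \eqref{eq:avg} and (c), whenever $k\ge0$ and $(k+2)h\le2T$,
\begin{equation}\label{eq:cmp}
\big\|U^h_{i,s+kh}-\ip{\bar a_{is}}{y^h_{s+(k+1)h}-y^h_{s+kh}}\big\|_r\lesssim(k+1)^2Ah^{1/3}.
\end{equation}

\subsection{Bounding $A$ and $Q$}

\begin{lemma}\label{lem:A}
$A\lesssim\cE+K^{-3}(Q+A)$.
\end{lemma}
\begin{proof}
Fix $h\le2T$. By \eqref{eq:w}, $w_{s+h}-w_s=(1-\rho^h)\big((1-\alpha)y_s^h+\alpha p_s^h-w_s\big)$. Thus $D(w_{s+h},w_s)$ equals
\[
F(w_{s+h})-F(w_s)+(1-\rho^h)\Big[(1-\alpha)\big(G(w_s)+\ip{\nabla F(w_s)}{u-y_s^h}\big)+\alpha\ip{\nabla F(w_s)}{w_s-p^h_s}\Big].
\]
The first difference telescopes in $s$, so its mean is at most $\frac hJ\max_j\EE F(w_j)$. Also $1-\rho^h\le h/T$ and $\ip{\nabla F(w_s)}{w_s-p}\le F(w_s)+D(p,w_s)$. By \eqref{eq:avg},
\[
\frac Th\,\EE D(w_{s+h},w_s)\lesssim\cE+|I|,\qquad I:=\EE\ip{\nabla F(w_s)}{u-y^h_s}.
\]
The vector $u-y_s^h$ has mean zero given $\cF_s$. So slow blocks contribute $O(\Delta)$ to $I$, and in fast blocks we may subtract the batch mean from $\nabla F(w_s)$. This gives
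\[
I=\EE\,\chi_s\sum_i\Big(\frac{N_{is}}m-\frac1n\Big)\big(\ell_{is}(y^h_s)-c_{is}\big)+O(\Delta)
\]
with $c_{is}=\ell_{is}(u)$. Given the instance and everything before the batch, $N_{is}$ has mean $m/n$ by symmetry. So the identity holds for any $c_{is}$ determined by these data. Since $|N_{is}/m-1/n|\le K^{-3}/n$,
\[
|I|\lesssim\Delta+K^{-3}\|\ell_{is}(y^h_s)-c_{is}\|_r.
\]
If $h\le T$ and block $s-h$ is fast, choose $c_{is}=V^h_{i,s-h}$. Then
\[
\ell_{is}(y_s^h)-c_{is}=U^h_{i,s-h}+\big(\ell_{is}(y^h_s)-V^h_{is}\big).
\]
By (b) and \eqref{eq:point}, this case contributes $\lesssim(Q+A)h^{1/3}$ to the norm. Otherwise choose $c_{is}=\ell_{is}(p^\circ)$. By Lemma~\ref{lem:crude}, this case contributes $\lesssim\cE h^{1/3}$.
\end{proof}

The next lemma uses the following inequality \cite[Corollary 3]{RX16}. For $1<r\le2$, a real martingale with increments $d_k$ satisfies
\begin{equation}\label{eq:RX}
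(r-1)\sum_k\|d_k\|_r^2\le\Big\|\sum_kd_k\Big\|_r^2.
\end{equation}

\begin{lemma}\label{lem:Q}
$Q\lesssim\Lambda^{1/2}K^{-1/6}Q+K^2A$.
\end{lemma}
\begin{proof}
Fix $h\le T$ and put $b=Kh$. If $b>T$, then \eqref{eq:cmp} with $k=0$ and Lemma~\ref{lem:crude} give $\|U^h_{is}\|_r\lesssim Ah^{1/3}+\cE T^{1/3}\lesssim KAh^{1/3}$. So assume $b\le T$.

By (a), $M_k=\chi_s\ip{\bar a_{is}}{y_{s+k}}$ is a martingale. Let $W=M^b_b-M^b_0$. By \eqref{eq:cmp} at lag $b$,
\[
\|W\|_r\lesssim(Q+A)b^{1/3}.
\]
For $k\le b$, the conditional expectation of $W$ at time $k$ is
\[
W_k=\sum_{l=1}^k\gamma_l(M_l-M_{l-1}),\qquad\gamma_l=\omega^b_0+\dots+\omega^b_{l-1},
\]
and $\|W_k\|_r\le\|W\|_r$. The $\gamma_l$ increase, and $\gamma_l\ge1/(2e)$ for $l>b/2$. Summation by parts in $M_b-M_{b/2}=\sum_{b/2<l\le b}\gamma_l^{-1}(W_l-W_{l-1})$ gives $\|M_b-M_{b/2}\|_r\le4e\|W\|_r$.

For a fixed $l\in\{0,\dots,h-1\}$, the differences $M_{(k+1)h+l}-M_{kh+l}$ with $K/2\le k\le K-2$ are increments over non-overlapping subintervals of $[b/2,b]$. By \eqref{eq:RX}, the average of their norms is $O(\sqrt{\Lambda/K})\|W\|_r$. Average also over $l$, with the weights $\omega^h_l$. We find that for some $k$ in this range,
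\[
\|M^h_{(k+1)h}-M^h_{kh}\|_r\lesssim\sqrt{\Lambda/K}\,\|W\|_r.
\]
For this $k$, \eqref{eq:cmp} and $\Lambda\le K$ yield
\[
\|U^h_{i,s+kh}\|_r\lesssim\big(\Lambda^{1/2}K^{-1/6}Q+K^2A\big)h^{1/3}.
\]
By (b), the same bound holds for $\|\chi_{s-kh}U^h_{is}\|_r$. For the remaining part, \eqref{eq:cmp} with $k=0$ and Lemma~\ref{lem:crude} give
\[
\|(1-\chi_{s-kh})U^h_{is}\|_r\lesssim Ah^{1/3}+\cE(Kh)^{1/3}.
\]
Add the two parts, divide by $h^{1/3}$ and maximize over $h$.
\end{proof}

For $C_1$ large, the first term in Lemma~\ref{lem:Q} can be absorbed, so $Q\lesssim K^2A$. Lemma~\ref{lem:A} then gives $A\lesssim\cE+A/K$. Therefore
\begin{equation}\label{eq:AQ}
A\lesssim\cE,\qquad Q\lesssim K^2\cE.
\end{equation}

\subsection{Bounding $X$}

Consider a fast block $s$. For each distinct vector $a$ in its rounded batch, let $\pi_a\ge1/(2n)$ be its observed frequency. Every index occurs in the batch, so
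\[
\zeta_s=\sum_a\pi_a\vartheta_a\,a,\qquad\vartheta_a=\frac1{m\pi_a}\sum_{t=1}^m(\EE_{t+1}-\EE_t)\,1\{\bar a_{i_ts}=a\}.
\]
The fraction of indices with $\bar a_{is}=a$ is at most $2\pi_a$. So the summands are martingale differences bounded by $1$, with conditional variance at most $2\pi_a$. Freedman's inequality \cite{Fre75} gives
\[
\PP(|\vartheta_a|\ge x\mid\cF_s)\le2\exp\Big(-\frac{m\pi_ax^2}{4+2x/3}\Big)\le2\exp\big(-K^7\min\{x,x^2\}/10\big).
\]
Thus, given $\cF_s$, each $\vartheta_a$ has $L^{\Lambda+1}$ norm $O(\sqrt{\Lambda/K^7})=O(K^{-3})$.

Let $c_s=y_{s-1}$ if block $s-1$ is fast, and $c_s=p^\circ$ otherwise. The vector $\zeta_s$ is $\cF_{s+1}$-measurable and has mean zero given $\cF_s$. Hence
\[
\EE[\ip{\zeta_s}u\mid\cF_s]=\EE[\ip{\zeta_s}{y_{s+1}-c_s}\mid\cF_s].
\]
H\"older's inequality, with the conjugate exponents $\Lambda+1$ and $r$, gives
\[
X\lesssim K^{-3}\|\ip{\bar a_{is}}{y_{s+1}-c_s}\|_r.
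\]
By Lemma~\ref{lem:crude}, the case $\chi_{s-1}=0$ contributes $\lesssim\cE$ to this norm. In the case $\chi_{s-1}=1$, compare $\ip{a_{is}}{y_{s+1}-y_{s-1}}$ with $V_{i,s+1}-V_{i,s-1}=U^1_{is}+U^1_{i,s-1}$, which contributes at most $4Q$. By \eqref{eq:point} with $h=1$, the error is controlled by $TD_i(w_j,w_s)$ for $j\in\{s-1,s+1,s+2\}$ and by $D_i(p_{s\pm1},w_s)$. By \eqref{eq:avg}, (c) and the definition of $A$, these have norm $\lesssim A$. With \eqref{eq:AQ},
\[
X\lesssim K^{-3}(Q+A)\lesssim(\Delta+X)/K.
\]
For $C_1$ large this implies $X\le\alpha\Delta$, and Lemma~\ref{lem:energy} completes the proof of Proposition~\ref{prop:core}. \qed

\end{document}
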